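# On the dimension-free acceleration of the variable metric proximal point algorithm by BFGS and Broyden updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Qian showed that BFGS and Broyden updating can make the proximal point algorithm superlinearly convergent in finite dimensions. We study what the updates achieve in an arbitrary Hilbert space, starting from the identity and with a fixed proximal parameter. For self-adjoint affine problems, BFGS with unit steps has the accelerated rate $O(1/k^2)$. It also matches the conjugate gradient method from every starting point, up to logarithmic losses. For affine monotone problems, $2m$ unit steps with Broyden's second update give a residual no larger than $m$ steps of GMRES. For nonlinear problems with a self-adjoint derivative, under the Burke–Qian quadratic growth condition, inexact BFGS started close to the solution needs $O(\sqrt\kappa\log(\kappa/\epsilon))$ steps, where $\kappa$ bounds the condition number. With exact values and a strong Wolfe line search, the accelerated rate holds asymptotically from every starting point, provided the objective is strongly convex and its inverse subdifferential is differentiable at the origin.

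**Key words.** maximal monotone operator – proximal point methods – BFGS – Broyden's method – Krylov methods – acceleration

## 1. Introduction

In [3], Burke and Qian proposed the variable metric proximal point algorithm (VMPPA) for the inclusion

$$0\in T(z),$$

where $T$ is maximal monotone on a Hilbert space. In [4], they generated the metric by the BFGS and Broyden formulas and proved superlinear convergence. That result is confined to $\mathbb R^n$. It also assumes that the iterates converge linearly and that the proximal parameter $\lambda$ exceeds $2\|J\|$ (BFGS) or $3\|J\|$ (Broyden), where $J=\nabla T^{-1}(0)$.

For such $\lambda$, the classical algorithm of Rockafellar [24] is already fast. It needs help when $\kappa=2+\|J\|/\lambda$ is large. Halving the error can then take on the order of $\kappa$ steps in the self-adjoint case and $\kappa^2$ steps in general. We ask whether secant updating helps in this regime when the dimension is large or infinite.

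In [25], Stoer showed that superlinear convergence can fail in Hilbert space. Griewank [10] and Kelley and Sachs [14] recover it when the error in the initial derivative approximation is compact. Here that means that $J$ is compact.

In [26], Rodomanov and Nesterov give explicit local rates for BFGS with unit steps: the rate of the gradient method, followed by a superlinear phase that begins after $O(n\log\kappa)$ steps. The local bounds of Jin and Mokhtari [13] require an initial matrix that is accurate in the Frobenius norm. The superlinear terms in the global bounds of Rodomanov [23], and of Jiang and Mokhtari [12] for a different update, again depend on the dimension.

Dimension-free acceleration is available by other means. Güler [11] and Kim [15] add extrapolation steps to the proximal point algorithm. On a quadratic with *exact* line searches, BFGS reproduces the conjugate gradient (CG) iterates [16]. With unit or inexact steps, however, conjugacy and finite termination are lost. For Broyden's updates, Gay [7] proved termination in $2n$ steps on linear systems; see also [8,19].

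We show that the classical updates accelerate the algorithm by themselves, with no compactness assumption.

- Theorem 1 compares unit-step BFGS with every Krylov method, on each self-adjoint affine problem and from each starting point.
- Theorem 2 treats nonlinear operators and inexact values, locally. If the linearized residual map has only $d$ eigenvalues below $\mu$, it gives $O(\mu^{-1/2}[(d+1)\log\kappa+\log(1/\epsilon)])$ steps. This has the form of the Axelsson–Lindskog bound for CG [1]. The case $d=0$ is the square-root rate. The case $d=n$ recovers the $n\log\kappa$ of [26], though not its superlinear tail.
- Theorem 3 turns Gay's termination theorem into a comparison with GMRES at every even step.
- Theorem 4 gives the asymptotic BFGS rate from every starting point under a standard line search, for strongly convex problems.

We know of no earlier dimension-free accelerated rate for unmodified BFGS without exact line searches. The BFGS results rest on one identity (Lemma 1). It embeds the residual in a holomorphic family of vectors that each step contracts, exactly in the affine case and approximately otherwise.

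Section 2 describes the algorithm and the polynomial benchmark. Section 3 states and proves the results for unit steps. Section 4 treats line searches.

Throughout, $\mathcal H$ is a real Hilbert space and $\sigma(G)$ is the spectrum of $G$. We write $u^Tv=\langle u,v\rangle$, and $uv^T$ for the operator $x\mapsto\langle v,x\rangle u$. Both are extended bilinearly to the complexification. For positive semidefinite $G$, we put $\|x\|_G^2=x^TGx$. Determinants are taken only of finite-rank perturbations of the identity. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

## 2. The variable metric proximal point algorithm

Fix $\lambda>0$ and a zero $\bar z$ of $T$, and put $D=(I+\lambda T)^{-1}-I$. The map $-D$ is firmly nonexpansive, and $-D(z)/\lambda\in T(z+D(z))$ [24, Proposition 1].

**The algorithm.** Given $z^0$ and $H_0=I$, set

$$z^{k+1}=z^k+H_kw^k,\qquad \|w^k-D(z^k)\|\le\delta_k\|w^k\|.\tag{1}$$

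We write

$$r^k=z^k-\bar z,\qquad s^k=z^{k+1}-z^k,\qquad y^k=w^k-w^{k+1}.$$

The values are called *exact* if $\delta_k\equiv0$. If $w^k=0$, then $z^k$ is a solution and all later iterates are set equal to it. Our estimates are trivial from then on, so the proofs ignore this case.

Each result uses one of the following hypotheses.

**(A)** $D(z)=-G(z-\bar z)$ for a bounded linear operator $G$. Equivalently, the graph of $T$ is affine.

**(H0)** $T^{-1}(0)=\{\bar z\}$, and there is a bounded linear $J$ with $\emptyset\ne T^{-1}(v)\subset\bar z+Jv+o(\|v\|)\mathbb B$ as $v\to0$. Here $\mathbb B$ is the closed unit ball.

**(H1)** Hypothesis (H0) holds with $O(\|v\|^2)$ in place of $o(\|v\|)$. This is the quadratic growth condition of [4].

Under (H0), the operator $J$ is monotone, and we put

$$G=(I+J/\lambda)^{-1},\qquad \kappa=2+\|J\|/\lambda\ \ge\|G^{-1}\|.$$

In all three cases $x^TGx\ge\|Gx\|^2$. Taking $v=-D(z)/\lambda$ in (H0) and multiplying by $G$, as in [4], gives

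$$\|D(z)+G(z-\bar z)\|=o(\|D(z)\|)\quad\text{as }D(z)\to0.\tag{2}$$

Under (H1), we may fix $L>0$ such that

$$\|D(z)+G(z-\bar z)\|\le L\|D(z)\|^2\quad\text{whenever }L\|D(z)\|\le1.\tag{3}$$

Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. Under (A), any method whose steps lie in the span of the residuals it has seen satisfies $r^m=p(G)r^0$ for some $p\in\mathcal P_m$. Among these methods, CG minimizes $\|r^m\|_G$ when $G$ is self-adjoint, and GMRES minimizes $\|w^m\|$.

For a compact set $\Sigma\subset(0,1]$, define

$$\rho(\Sigma)=\inf_{m\ge1}\ \inf_{p\in\mathcal P_m}\big(\max_\Sigma|p|\big)^{1/m}.$$

For self-adjoint invertible $G$, the number $\rho(\sigma(G))$ is the best asymptotic convergence factor that such methods can guarantee [6,18]. In particular, $\rho([\mu,1])=(1-\sqrt\mu)/(1+\sqrt\mu)$.

For $p(\xi)=\sum_lp_l(1-\xi)^l\in\mathcal P_m$, put $\|p\|_1=\sum_l|p_l|$. If all zeros of $p$ lie in $(0,1]$, then the $p_l$ alternate in sign, so $\|p\|_1=|p(2)|$. For such $p$,

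$$\|p\|_1\le\begin{cases}(2\kappa)^m&\text{if the zeros lie in }[1/\kappa,1],\\ 10^m&\text{if }|p|\le1\text{ on }[1/2,1].\end{cases}\tag{4}$$

The second bound is Chebyshev's inequality $|p(2)|\le\chi_m(5)$, where $\chi_m$ is the Chebyshev polynomial of degree $m$.

## 3. Matrix secant updating in Hilbert space

### 3.1. Statement of the updates and rates

We omit the index $k$ and use a subscript $+$ for $k+1$ when convenient.

**Symmetric updating.** With $\tau=y^Ts>0$, the BFGS update is

$$H_+=\Big(I-\frac{sy^T}{\tau}\Big)H\Big(I-\frac{ys^T}{\tau}\Big)+\frac{ss^T}{\tau}.\tag{5}$$

In terms of $B=H^{-1}$, it reads $B_+=B-Bss^TB/s^TBs+yy^T/\tau$.

**Non-symmetric updating.** Broyden's updates [2] are

$$H_+=H+(s-Hy)v^T,\qquad v^Ty=1.\tag{6}$$

The *first* update, used in [4], has $v=H^Ts/s^THy$. The *second* has $v=y/\|y\|^2$.

**Theorem 1 (Symmetric updating, affine case).** *Assume (A) with $G$ self-adjoint. Run (1) with exact values and the update (5). For all $m\ge1$, $k\ge8m$ and $p\in\mathcal P_m$,*

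$$\|r^k\|_G\le7\,\|p(G)r^0\|_G+2e^{-k/8}\|p\|_1\|r^0\|_G.\tag{7}$$

*In particular:*

(i) *$\|r^k\|_G\le C\|r^0\|/k$ for all $k\ge1$.*

(ii) *Suppose that $G\succeq I/\kappa$, and that $m$ steps of CG from $z^0$ reduce $\|r\|_G$ by the factor $\epsilon\in(0,1)$. Then $\|r^k\|_G\le9\epsilon\|r^0\|_G$ whenever $k\ge8m\log(3\kappa)+8\log(1/\epsilon)$.*

**Theorem 2 (Symmetric updating, nonlinear case).** *There are absolute constants $C,c>0$ with the following property. Assume (H1) with $J$ self-adjoint, and suppose that*

$$L\|r^0\|+\sum_k\delta_k\le\kappa^{-C}.$$

*Then the iteration (1), (5) is well defined, and the following hold.*

(i) *If $\mu\in[1/\kappa,1]$ and the spectral subspace of $G$ for $[0,\mu)$ has finite dimension $d$, then*

$$\|r^k\|\le\kappa^{C(d+1)}e^{-c\sqrt\mu\,k}\|r^0\|\quad\text{for all }k.$$

*The choice $\mu=1/\kappa$, $d=0$ is always available.*

(ii) *The asymptotic rate satisfies*

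$$\limsup_k\|r^k\|^{1/k}\le\min\Big\{\rho\big(\sigma(G)\cup[\tfrac12,1]\big)^c,\ \max\big\{\rho(\sigma(G))^{c/\log\kappa},e^{-c}\big\}\Big\}.\tag{8}$$

**Theorem 3 (Non-symmetric updating).** *The iteration (1), (6) is well defined in each of the following cases.*

(i) *Under (A), with exact values and the second update,*

$$\|w^{2m}\|\le\min_{p\in\mathcal P_m}\|p(G)w^0\|\le\frac{\|r^0\|}{m+1}.$$

(ii) *Under (A) and (H0), with exact values, the first update and $\lambda\ge2\|J\|$,*

$$\|r^{2m}\|\le\min_{p\in\mathcal P_m}\|p(G)r^0\|.$$

(iii) *Under (H0), for every $m\ge1$ and $\epsilon>0$ there is $\eta>0$ with the following property. If $\|r^0\|\le\eta$ and $\delta_0,\dots,\delta_{2m}\le\eta$, then the first $2m$ steps with the second update give*

$$\|w^{2m}\|\le\Big(\min_{p\in\mathcal P_m}\|p(G)\|+\epsilon\Big)\|w^0\|\le\Big(\frac{\kappa}{m+1}+\epsilon\Big)\|w^0\|.$$

*Remarks.* 1) If $T=\partial f$ in Theorem 1, then $\frac12\|r^k\|_G^2$ is the optimality gap of the Moreau–Yosida regularization. So part (i) has the order of Güler's accelerated method. Theorem 3(i) has the order of Kim's method. Both orders are optimal [17,20].

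2) The factor $\log\kappa$ in Theorem 1(ii) cannot be dropped. In Powell's two-variable example [22], CG terminates in two steps, while unit-step BFGS needs on the order of $\log\kappa$.

3) If $\sigma(G)\supset[\frac12,1]$, then (8) is the optimal rate up to an absolute factor in the number of steps, whatever the rest of the spectrum is.

4) The BFGS results need no restarts. To iterate Theorem 3(iii), one resets $H$ to $I$ every $2m$ steps. We do not prove a nonlinear Broyden rate without such resets.

### 3.2. Proofs for symmetric updating

Suppose that $G$ is self-adjoint and $I/\kappa\preceq G\preceq I$, with $\kappa\ge2$. The substitution

$$g^k=-G^{-1/2}w^k,\quad\tilde s^k=G^{1/2}s^k,\quad\tilde y^k=G^{-1/2}y^k,\quad\tilde H_k=G^{1/2}H_kG^{1/2}\tag{9}$$

preserves (5). In Lemmas 1–4 and the proof of Theorem 1 we drop the tildes. We also allow step lengths $t_k>0$. Thus a *scaled run* consists of sequences satisfying (5) and

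$$H_0=G,\qquad s^k=-t_kH_kg^k,\qquad y^k=g^{k+1}-g^k,\qquad\tau_k>0.$$

For such a run, put

$$\theta_k=\frac{\langle g^{k+1},s^k\rangle}{\langle g^k,s^k\rangle},\qquad\varepsilon_k=\frac{\|y^k-s^k\|}{\|s^k\|},\qquad\Pi_k=I-\frac{s^k{s^k}^T}{\|s^k\|^2}.$$

An exact line search means $\theta_k=0$. An affine problem with exact values has $\varepsilon_k=0$.

For nonreal $\xi$, the operator $M_k(\xi)=I-\xi B_k$ is invertible, and we define

$$A_k(\xi)=\det\big(M_k(\xi)M_0(\xi)^{-1}\big)\,M_k(\xi)^{-1}g^k.$$

**Lemma 1.** (a) *$A_k$ extends holomorphically to $\mathbb C\setminus\sigma(G)$, with $A_k(0)=g^k$ and $A_k(\xi)=O(1/|\xi|)$ at infinity.*

(b) *Let $\Sigma$ be compact. Suppose that $\sigma(G)\setminus\Sigma$ consists of eigenvalues $\xi_1,\dots,\xi_d$, listed with multiplicity, and put $\pi(\xi)=\prod_i(1-\xi/\xi_i)$. Then $\pi A_k$ extends holomorphically to $\mathbb C\setminus\Sigma$.*

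(c) *For nonreal $\xi$,*

$$A_{k+1}(\xi)=\big[(1-\xi)\Pi_k+\theta_k(I-\Pi_k)+\Delta_k(\xi)\big]A_k(\xi),\tag{10}$$

*where $\Delta_k=0$ if $\varepsilon_k=0$. If $|\xi|\le2$, $|\theta_k|\le1$ and*

$$\|y^k\|\le\Lambda\|s^k\|,\qquad\tau_k\ge\|s^k\|^2/\Lambda\tag{11}$$

*for some $\Lambda\ge1$, then $\|\Delta_k(\xi)\|\le32\Lambda^2\varepsilon_k/|\operatorname{Im}\xi|$.*

*Proof.* (a) We have $M_0^{-1}=G(G-\xi I)^{-1}$ and $M_kM_0^{-1}=I+X$, where $X=-\xi(B_k-B_0)M_0^{-1}$. The function $X$ is holomorphic off $\sigma(G)$, including at infinity. Its range lies in a fixed finite-dimensional space. By Cramer's rule, $\det(I+X)(I+X)^{-1}$ extends holomorphically to the same region. Now use

$$A_k=M_0^{-1}\det(I+X)(I+X)^{-1}g^k.$$

(b) Let $Q$ be the spectral projection for $\xi_1,\dots,\xi_d$, and put $M_*=M_0(I-Q)+Q$. This operator is invertible off $\Sigma$. The range of $M_k-M_*$ lies in a fixed finite-dimensional space, and $\det(M_0M_*^{-1})=\pi$. Hence $\pi A_k=\det(M_kM_*^{-1})M_k^{-1}g^k$, and the argument of (a) applies.

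(c) If $M$ and $M'=M+ab^T$ are invertible, then $\omega:=\det(M'M^{-1})=1+b^TM^{-1}a$. The Sherman–Morrison formula gives

$$\omega M'^{-1}=\omega M^{-1}-M^{-1}ab^TM^{-1},\qquad\omega M'^{-1}a=M^{-1}a.\tag{12}$$

Since $Bs=-tg$, the update splits as

$$\hat B=B-\frac{gg^T}{g^THg},\qquad\hat Bs=0,\qquad B_+=\hat B+\frac{yy^T}{\tau}.$$

Put $\hat M=I-\xi\hat B$, $\hat R=\det(\hat MM_0^{-1})$ and $u=\hat M^{-1}y/\tau$.

The second identity in (12) shows that $A=\hat R\hat M^{-1}g$. Since $s^T\hat M=s^T$ and $\tau=(\theta-1)s^Tg$, it follows that $\hat R\tau=(\theta-1)s^TA$.

Now apply (12) to $M_+=\hat M-\xi yy^T/\tau$, once for each term of $g_+=g+y$. This yields

$$\begin{aligned}A_+&=(1-\xi y^Tu)A+\xi u\,y^TA+\hat R\tau u\\&=\big[(1-\xi y^Tu)I+\xi uy^T+(\theta-1)us^T\big]A.\end{aligned}$$

The bracket is unchanged when $s$ and $y$ are scaled together, so take $\|s\|=1$. If $y=s$, then $u=s$ and the bracket equals $(1-\xi)\Pi+\theta(I-\Pi)$.

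In general, self-adjointness gives $\|\hat M^{-1}\|\le\nu:=|\xi|/|\operatorname{Im}\xi|$. From $\tau u=s+\hat M^{-1}(y-s)$ and $|\tau-1|\le\varepsilon$ we get $\|u-s\|\le2\Lambda\varepsilon\nu$. Both $|y^Tu-1|$ and $\|uy^T-ss^T\|$ are therefore at most $3\Lambda^2\varepsilon\nu$. Hence $\|\Delta\|\le16\Lambda^2\varepsilon\nu$. $\square$

*Remark.* Xie [27, Lemma 2] uses the relation $\hat Bs=0$ to obtain an identity for the scalar ${r^k}^TB_kr^k$. That identity was the starting point for (10).

The next lemma shows that at least every other unit step is an acceptable inexact line search.

**Lemma 2.** *Suppose that $t_j=1$, $\|H_j\|\le1.01$ and $\varepsilon_j\le0.01$ for $j=k,k+1$. Then $|\theta_k|,|\theta_{k+1}|\le1$ and $\min\{|\theta_k|,|\theta_{k+1}|\}\le2/3$.*

*Proof.* Put $\gamma=g^THg$, so that $\tau=(1-\theta)\gamma$. Since $0<\tau\le1.01\|s\|^2\le1.01^2\gamma$, both $\theta$ and $\theta_+$ lie in $(-0.03,1)$. Also $\|y\|^2\le1.031\tau$, so $y^THy\le1.05\tau$.

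We have $s^Tg_+=-\theta\gamma$ and $(I-ys^T/\tau)g_+=g+y/(1-\theta)$. Thus (5) gives

$$\gamma_+=-\gamma+\frac{y^THy}{(1-\theta)^2}+\frac{\theta^2\gamma}{1-\theta}\le\frac{0.05+\theta+\theta^2}{1-\theta}\,\gamma.$$

The secant equation $H_+y=s$ gives $y^Ts_+=\theta\gamma$. Hence

$$\tau_+\ge0.99\|s_+\|^2\ge0.99\,\frac{\theta^2\gamma^2}{\|y\|^2}\ge\frac{\theta^2\gamma}{1.05(1-\theta)}.$$

If $\theta>2/3$, then

$$\frac1{1-\theta_+}=\frac{\gamma_+}{\tau_+}\le1.05\,(0.05\,\theta^{-2}+\theta^{-1}+1)<3,$$

so $\theta_+<2/3$. $\square$

**Proof of Theorem 1.** If $w^j\ne0$, then $\langle w^j,s^j\rangle>0$ in the original variables, so $Gs^j\ne0$ and $\tau_j>0$. The run is therefore well defined, and its first $k$ steps depend continuously on $G$. Replacing $G$ by $(1-\eta)G+\eta I$ and letting $\eta\downarrow0$, we may assume that $G$ is invertible.

Pass to the scaled run. Then $g^j=G^{1/2}r^j$, $\varepsilon_j=0$ and $I-H_{j+1}=\Pi_j(I-H_j)\Pi_j$. So $H_j\preceq I$ and Lemma 2 applies. Put

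$$\beta=\tfrac23,\qquad\ell=\lfloor k/2\rfloor,\qquad E=I-G,\qquad\zeta=1-\xi.$$

Since $k\ge8m$, we have $\ell-m\ge5k/16$ and $\beta^{\ell-m}\le e^{-k/8}$.

Consider the operator polynomial

$$\Psi(\zeta)=\big[\zeta\Pi_{k-1}+\theta_{k-1}(I-\Pi_{k-1})\big]\cdots\big[\zeta\Pi_0+\theta_0(I-\Pi_0)\big]=\sum_{j=0}^k\zeta^jN_j.$$

The factor with index $j$ has norm at most $\max\{|\zeta|,|\theta_j|\}$, and at least $\ell$ indices have $|\theta_j|\le\beta$. For $\beta\le|\zeta|\le1$, we obtain

$$\|\Psi(\zeta)\|\le|\zeta|^\ell,\qquad\|\Psi'(\zeta)\|\le k|\zeta|^{\ell-1},\qquad\|N_j\|\le\beta^{\ell-j}.\tag{13}$$

The last bound is Cauchy's estimate on $|\zeta|=\beta$.

By (10), $A_k=\Psi(\zeta)(\zeta I-E)^{-1}(I-E)g^0$. By Lemma 1(a), this function vanishes at infinity. Put $W_i=\sum_{j\ge i}N_jE^{j-i}$. The coefficient of $\zeta^{i-1}$ in the Laurent expansion gives

$$W_i(I-E)g^0=0\qquad(i\ge1).$$

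Since $W_i=N_i+W_{i+1}E$, it follows that $W_ig^0=\sum_{j\ge i}N_jg^0$ for all $i\ge0$. Also $g^k=A_k(0)=\sum_jN_jg^0$. Taking $i=m-l$, we find

$$g^k-W_mE^lg^0=\sum_{j<m}N_jE^{\max\{0,\,j-m+l\}}g^0\qquad(0\le l\le m).$$

By (13), the right side has norm at most $2\beta^{\ell-m}\|g^0\|$. Multiply by $p_l$ and sum over $l$. As $\sum_lp_l=1$,

$$\|g^k-W_mp(G)g^0\|\le2e^{-k/8}\|p\|_1\|g^0\|.\tag{14}$$

It remains to bound $W_m$. Put $V(t)=\sum_{j\ge m}t^{j-m}N_j$. The spectral theorem gives

$$W_m=V(0)+\int_0^1V'(t)\,\mathbf 1_{(t,1]}(E)\,dt.$$

By (13), $\|V(0)\|+\int_0^\beta\|V'\|\,dt\le(k+1-m)\beta^{\ell-m}$. On $[\beta,1]$, write $V(t)=t^{-m}\Psi(t)-\sum_{j<m}t^{j-m}N_j$. Then (13) gives

$$\int_\beta^1\|V'\|\,dt\le\frac{k+m}{\ell-m}+m\beta^{\ell-m}.$$

Hence $\|W_m\|\le3.6+(k+1)e^{-k/8}\le7$, and (7) follows from (14).

For (i), let $k\ge40$ and $m=\lfloor k/40\rfloor$. Define $p\in\mathcal P_m$ by

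$$p(\sin^2\phi)=\frac{\sin((2m+1)\phi)}{(2m+1)\sin\phi}.$$

Its zeros lie in $(0,1)$, and on $[0,1]$ we have $|p|\le1$ and $\sqrt\xi\,|p(\xi)|\le1/(2m+1)$. By (4), $e^{-k/8}\|p\|_1\le e^{-k/16}$, so (7) gives (i). For $k<40$, use $\|g^k\|\le\|g^0\|$.

For (ii), take the CG polynomial. Its zeros are Ritz values and lie in $[1/\kappa,1]$, so (4) applies. $\square$

When $\varepsilon_j\ne0$, the product in (10) is no longer a polynomial, and we use the maximum principle instead. As in Greenbaum's analysis of CG in finite precision [9], the bound involves a small neighborhood of the spectrum. For $h>0$, put $\Sigma_h=\{\xi\in\mathbb C:\operatorname{dist}(\xi,\Sigma)\le h\}$.

**Lemma 3.** *Suppose that a scaled run satisfies (11) for all indices, and that for some $\beta\in[2/3,1)$,*

$$|\theta_j|\le1,\qquad\min\{|\theta_j|,|\theta_{j+1}|\}\le\beta\qquad\text{for all }j.\tag{15}$$

*Let $\Sigma\subset[1/\kappa,1]$ be nonempty, with $\Sigma$ and $d$ as in Lemma 1(b). Let $m\ge1$, $p\in\mathcal P_m$, $k\ge8(m+d)$ and $0<h\le\min\{1/(3\kappa),1-\beta\}$. Then*

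$$\frac{\|g^k\|}{\|g^0\|}\le\frac{(3\kappa)^d}{h}\exp\Big(2hk+21\Lambda\sum_{j<k}\sqrt{\varepsilon_j/h}\Big)\max\Big\{\max_{\Sigma_{3h}}|p|,\ \beta^{5k/16}\|p\|_1\Big\}.$$

*Proof.* By Lemma 1, the function

$$F(\xi)=(1-\xi)^{-m-d}\,p(\xi)\,\pi(\xi)\,A_k(\xi)$$

is holomorphic off $\Sigma\cup\{1\}$, vanishes at infinity, and has $F(0)=g^k$. The origin lies outside the set $\Sigma_{2h}\cup\{|1-\xi|\le\beta\}$. By the maximum principle, $\|g^k\|\le\|F(\xi_*)\|$ for some boundary point $\xi_*$ of that set.

Put $a=|1-\xi_*|$. Then $\operatorname{dist}(\xi_*,\Sigma)\ge2h$ and $a\ge\beta$, with equality in at least one of these. Let $\Omega$ be the disc of radius $h$ about $\xi_*$. On $\Omega$ we have $\operatorname{dist}(\xi,\Sigma)\ge h$, and the restrictions on $h$ give $|1-\xi|\le1$. The spectral theorem then shows that $\|\pi A_0\|\le(3\kappa)^d\|g^0\|/h$ on $\Omega$.

At least $\ell=\lfloor k/2\rfloor$ indices $j<k$ have $|\theta_j|\le\beta\le a$. For nonreal $\xi\in\Omega$, Lemma 1(c) therefore gives

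$$\|F(\xi)\|\le|p(\xi)|\,\frac{(a+h)^\ell}{(a-h)^{m+d}}\,\frac{(3\kappa)^d\|g^0\|}{h}\prod_{j<k}\Big(1+\frac{48\Lambda^2\varepsilon_j}{|\operatorname{Im}\xi|}\Big).$$

Since $2/3\le a\le1$ and $h\le1/3$, the first quotient is at most $a^{5k/16}e^{2hk}$. If $\operatorname{dist}(\xi_*,\Sigma)=2h$, then $\Omega\subset\Sigma_{3h}$. Otherwise $a=\beta$, and we use $|p(\xi)|\le\|p\|_1$. In both cases $a^{5k/16}|p(\xi)|$ is bounded by the maximum in the statement.

The function $\log\|F\|$ is subharmonic, so its value at $\xi_*$ is at most its area mean over $\Omega$. We have $\log(1+x)\le\sqrt x$, and the mean of $|\operatorname{Im}\xi|^{-1/2}$ over any disc of radius $h$ is at most $3/\sqrt h$. So the logarithm of the product has mean at most $21\Lambda\sum_j\sqrt{\varepsilon_j/h}$. $\square$

**Lemma 4.** *If a scaled run satisfies (11), (15) and $k^{-1}\sum_{j<k}\sqrt{\varepsilon_j}\to0$, then (8) holds with $g^k$ in place of $r^k$ and with $c=\frac1{20}\log(1/\beta)$.*

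*Proof.* Take either $\Sigma=\sigma(G)$ and $b=2\kappa$, or $\Sigma=\sigma(G)\cup[\frac12,1]$ and $b=10$. Fix $\rho'\in(\rho(\Sigma),1)$. Choose $i\ge1$ and $q\in\mathcal P_i$ with $|q|<\rho'^{\,i}$ on $\Sigma$.

We may assume that the zeros of $q$ lie in $[1/\kappa,1]$. Indeed, projecting their reciprocals onto $[1,\kappa]$ does not increase $|q|$ on $\Sigma$. The strict inequality persists on $\Sigma_{3h}$ for small $h$.

Put $\vartheta=\log(1/\beta)/(8\log b)$, which is less than $1/8$. Apply Lemma 3 with $d=0$ and $p=q^{\lfloor\vartheta k/i\rfloor}$. By (4), $\|p\|_1\le b^{\vartheta k}=\beta^{-k/8}$. Let $k\to\infty$, then $h\downarrow0$, then $\rho'\downarrow\rho(\Sigma)$. This gives

$$\limsup_k\|g^k\|^{1/k}\le\max\{\rho(\Sigma)^\vartheta,\beta^{3/16}\}.$$

For the first choice of $\Sigma$, we have $\vartheta\ge c/\log\kappa$ and $\beta^{3/16}\le e^{-c}$. For the second, $\vartheta\ge c$ and $\rho(\Sigma)\ge\rho([\frac12,1])>1/10$, so the first term is the larger one. $\square$

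**Proof of Theorem 2.** We restore the tildes in (9). Let $K$ denote a power of $\kappa$ with an absolute exponent, which may change from line to line. Put $\eta=\eta_0\kappa^{-3}$, where $\eta_0$ is a small absolute constant.

We first show by induction that $\sum_{j<k}\varepsilon_j\le\eta$. This is a standard bounded deterioration argument. Assume the bound for some $k$.

If $\varepsilon_j\le0.01$ and $\|\tilde H_j\|\le2$, then $\tau_j>0$, and by (5) the operator $\tilde H_{j+1}$ is within $O(\varepsilon_j)$ of $\Pi_j\tilde H_j\Pi_j+I-\Pi_j$. The spectrum of the latter lies in the convex hull of $\sigma(\tilde H_j)\cup\{1\}$. Hence

$$\frac3{4\kappa}I\preceq\tilde H_j\preceq1.01\,I\qquad(j\le k).$$

For $j<k$, the identity $g^{j+1}=(I-\tilde H_j)g^j+\tilde y^j-\tilde s^j$ now gives $\|g^{j+1}\|\le(1-\frac1{2\kappa})\|g^j\|$. Consequently

$$\|w^k\|\le K\Big(1-\frac1{2\kappa}\Big)^k\|r^0\|,\qquad K^{-1}\|w^k\|\le\|s^k\|\le K\|w^k\|.$$

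Since $D$ is nonexpansive, also $\|w^{k+1}\|\le K\|w^k\|$. For $C$ large, (3) applies at $z^k$ and $z^{k+1}$, so that

$$\|w^j+Gr^j\|\le(\delta_j+4L\|w^j\|)\|w^j\|\qquad(j=k,k+1).\tag{16}$$

Now $y^k-Gs^k=(w^k+Gr^k)-(w^{k+1}+Gr^{k+1})$. Therefore

$$\varepsilon_k\le K\Big(\delta_k+\delta_{k+1}+\Big(1-\frac1{2\kappa}\Big)^kL\|r^0\|\Big).$$

The same bound holds for the earlier indices. Summing gives $\sum_{j\le k}\varepsilon_j\le K\kappa^{-C}\le\eta$ for $C$ large, which completes the induction.

Thus (11) holds with $\Lambda=2$, and Lemma 2 gives (15) with $\beta=2/3$. By (16), $\|r^k\|\le K\|g^k\|$. Also $\|g^0\|\le K\|r^0\|$. Since $\varepsilon_k\to0$, part (ii) follows from Lemma 4.

For (i), we may assume that $\mu\le1/2$, at the cost of decreasing $c$. We may also assume that $k\ge40(d+1)$, since $\|g^k\|\le\|g^0\|$. In Lemma 3, take $\Sigma=[\mu,1]$, $h=1/(1000\kappa)$, $m=\lfloor k/40\rfloor$ and

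$$p(\xi)=\chi_m\Big(\frac{1+\mu-2\xi}{1-\mu}\Big)\Big/\chi_m\Big(\frac{1+\mu}{1-\mu}\Big).$$

The denominator is at least $\frac12e^{2m\sqrt\mu}$. On $\Sigma_{3h}$, the argument in the numerator is within $12h$ of $[-1,1]$. The numerator is therefore at most $e^{m\operatorname{arccosh}(1+12h)}\le e^{5m\sqrt h}$ in modulus. Hence

$$\max_{\Sigma_{3h}}|p|\le2e^{-m\sqrt\mu}\le2e^{-\sqrt\mu\,k/80}.$$

By (4), $\beta^{5k/16}\|p\|_1\le e^{-k/16}$. Finally, for $\eta_0$ small, the exponent in Lemma 3 is at most $2hk+42k\sqrt{\eta/h}\le0.003\sqrt\mu\,k$. These three bounds prove (i). $\square$

### 3.3. Proofs for non-symmetric updating

Put $E_k=I-GH_k$. Under (A) with exact values, $y^k=Gs^k$, and (6) gives

$$w^{k+1}=E_kw^k,\qquad E_{k+1}=E_k\big(I-y^k{v^k}^T\big).\tag{17}$$

These relations also underlie the termination proofs in [7,19].

**Lemma 5.** *Assume (A) with exact values, and suppose that (6) is defined for $k\le2m-2$. Then*

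$$w^{2m}=E_{2m-1}E_{2m-3}\cdots E_3E_1\,p(G)w^0\qquad\text{for every }p\in\mathcal P_m.$$

*Proof.* Let $Y_k$ be the line spanned by $y^k\ne0$. By (17), $E_{k+1}Y_k=\{0\}$, so $E_{k+1}w^{k+1}=E_{k+1}w^k$. Therefore

$$y^{k+1}=(E_k-E_{k+1})w^k=\langle v^k,w^k\rangle E_ky^k.$$

For $k<2m-2$, this vector is nonzero. Hence $E_kY_k=Y_{k+1}$, and $E_{k+1}-E_k$ has range in $Y_{k+1}$.

Put $U_0=I$, $U_k=E_{k-1}\cdots E_0$ and $X_k=E_kU_k-U_kE_0$. Then $X_0=0$ and

$$X_{k+1}=(E_{k+1}-E_k)U_{k+1}+E_kX_k.$$

By induction, $X_k$ has range in $Y_k$ for $k\le2m-2$. Thus $E_{k+1}X_k=0$, that is, $U_{k+2}=E_{k+1}U_kE_0$.

With $S_0=I$ and $S_j=E_{2j-1}\cdots E_3E_1$, it follows that $U_{2j}=S_jE_0^j$ for $j\le m$. For $j<m$ we have $U_{2j}y^0\in Y_{2j}$, so

$$S_{j+1}E_0^jy^0=E_{2j+1}U_{2j}y^0=0.$$

Since $E_0=I-G$ and $y^0=Gw^0$, the operator $S_m$ annihilates $Gw^0,\dots,G^mw^0$. So $S_mp(G)w^0$ is the same for all $p\in\mathcal P_m$. For $p(\xi)=(1-\xi)^m$, it equals $U_{2m}w^0=w^{2m}$. $\square$

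**Proof of Theorem 3.** (i) By (17), $E_k$ is the contraction $I-G$ multiplied on the right by orthogonal projections. Thus $\|E_k\|\le1$.

Suppose that $y^k=0$, so that $E_kw^k=w^k$. Each projection must then fix $w^k$, and hence $Gw^k=0$. But $w^k$ lies in the range of $G$, which is orthogonal to $\ker G$ by monotonicity. So $w^k=0$. The update is therefore defined until a solution is found, and Lemma 5 gives the first inequality.

The operator $N=I-2G$ is a contraction. The choice $p(G)=(m+1)^{-1}\sum_{j=0}^mN^j$ gives

$$\|p(G)G\|=\frac{\|I-N^{m+1}\|}{2(m+1)}\le\frac1{m+1}.$$

This proves the second inequality in both (i) and (iii).

(ii) In direct form, the first update is $B_+=B+(y-Bs)s^T/\|s\|^2$. The operators $Z_k=G^{-1}B_k-I$ satisfy $Z_0=J/\lambda$ and $Z_+=Z(I-ss^T/\|s\|^2)$. Hence $\|Z_k\|\le1/2$, every $B_k$ is invertible, and (6) is defined. Moreover, $G^{-1}E_kG=Z_k(I+Z_k)^{-1}$ has norm at most $1$. Multiply the identity of Lemma 5 by $G^{-1}$.

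(iii) We have $\|I-G\|\le a:=(1-\kappa^{-2})^{1/2}<1$. Below, the constants in $O(\cdot)$ depend only on $m$, $\kappa$ and $\epsilon$. By (1) and (2), $\|w^j+Gr^j\|\le\omega\|w^j\|$ as long as $\|w^j\|=O(\eta)$, where $\omega\to0$ as $\eta\to0$.

With $u^j=y^j-Gs^j$, the iteration reads

$$w^{j+1}=E_jw^j-u^j,\qquad E_{j+1}=E_j\Big(I-\frac{y^j{y^j}^T}{\|y^j\|^2}\Big)+\frac{u^j{y^j}^T}{\|y^j\|^2}.\tag{18}$$

Suppose that $\|E_j\|\le a+O(\omega)$. Then $H_j$ is bounded, $\|w^{j+1}\|=O(\|w^j\|)$ and $\|u^j\|=O(\omega)\|w^j\|$. For small $\eta$, (18) gives

$$\|w^{j+1}\|\le\tfrac{1+a}2\|w^j\|,\qquad\|y^j\|\ge\tfrac{1-a}2\|w^j\|,\qquad\|E_{j+1}\|\le\|E_j\|+O(\omega).$$

By induction, these bounds hold for all $j<2m$.

If $\|w^{2m}\|\le\epsilon\|w^0\|$, we are done. Otherwise $\|y^j\|\ge\frac12(1-a)\epsilon\|w^0\|$ for all $j<2m$. Normalize $\|w^0\|=1$. Then (18) is an $O(\omega)$ perturbation of (17), whose right side is Lipschitz on bounded sets where $\|y^j\|$ is bounded below. So $w^{2m}$ is within $O(\omega)$ of the residual of the exact affine run with the same $w^0$. Apply (i) to that run. $\square$

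## 4. Application to BFGS with a line search

Let $T=\partial f$, with $f$ closed, proper and convex. Then $-D$ is the gradient of the Moreau–Yosida regularization

$$f_\lambda(z)=\min_x\Big\{\lambda f(x)+\tfrac12\|x-z\|^2\Big\}.$$

### 4.1. Statement of the algorithm

Fix $0<\alpha_1<\alpha_2<1$. Starting from $z^0$ and $H_0=I$, put $w^k=D(z^k)$ and $z^{k+1}=z^k+t_kH_kw^k$. Choose any $t_k>0$ satisfying the strong Wolfe conditions

$$f_\lambda(z^{k+1})\le f_\lambda(z^k)-\alpha_1\langle w^k,s^k\rangle,\qquad|\langle w^{k+1},s^k\rangle|\le\alpha_2\langle w^k,s^k\rangle.\tag{19}$$

Update $H_k$ by (5). This is the ordinary BFGS method applied to $f_\lambda$.

### 4.2. The accelerated rate from every starting point

**Theorem 4.** *Suppose that $f$ is strongly convex and that $T=\partial f$ satisfies (H0). For every $z^0\in\mathcal H$, the iterates converge to $\bar z$ and satisfy (8), with $c>0$ depending only on $\alpha_2$. In particular,*

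$$\limsup_k\|z^k-\bar z\|^{1/k}\le e^{-c/\sqrt\kappa}.$$

*Proof.* The function $f_\lambda$ has a $1$-Lipschitz gradient and is strongly convex with some modulus $\mu_0\in(0,1)$. Thus $\tau_k\ge\|y^k\|^2$ and $\tau_k\ge\mu_0\|s^k\|^2$. By (2), $G$ is the second Fréchet derivative of $f_\lambda$ at $\bar z$, so it is self-adjoint.

The scaled run therefore satisfies (11) for some $\Lambda$, and $\varepsilon_k$ is bounded. By (19), it satisfies (15) with $\beta=\max\{\alpha_2,2/3\}$. Since $\mu_0\|r^k\|\le\|w^k\|\le\|g^k\|$, Lemma 4 reduces the theorem to showing that $k^{-1}\sum_{j<k}\sqrt{\varepsilon_j}\to0$.

We use the trace–determinant argument of Powell [21], in the form given by Byrd and Nocedal [5]. Let $\phi_k$ be the angle between $s^k$ and $w^k$. Put

$$\psi(B)=\operatorname{tr}(B-I)-\log\det B\ge0,\qquad x=\frac{\|Bs\|^2}{s^TBs}.$$

Since $\det B_+/\det B=\tau/s^TBs$,

$$\psi(B_+)-\psi(B)=\Big(\frac{\|y\|^2}{\tau}-1\Big)-\log\frac{\tau}{\|s\|^2}+(1-x+\log x)+\log\cos^2\phi.$$

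Both terms in parentheses are nonpositive, and $\psi(B_0)=0$. Hence

$$\sum_{j<k}\log\frac1{\cos^2\phi_j}\le k\log\frac1{\mu_0}.\tag{20}$$

The second condition in (19) gives

$$\|s^k\|\ge\|y^k\|\ge(1-\alpha_2)\cos\phi_k\,\|w^k\|.$$

By the first condition, step $k$ reduces $f_\lambda$ by at least $\alpha_1(1-\alpha_2)\cos^2\phi_k\|w^k\|^2$. By (20), $\cos\phi_j\ge\mu_0$ for at least half of the indices $j<k$. Strong convexity now gives $r^k\to0$.

Since $f_\lambda$ decreases, $\|r^{k+1}\|\le\mu_0^{-1/2}\|r^k\|$. So (2) gives $\|y^k-Gs^k\|=o(\|r^k\|)$, and the lower bound on $\|s^k\|$ yields $\varepsilon_k\cos\phi_k\to0$.

By (20), the proportion of indices $j<k$ with $\cos\phi_j\le\eta$ is at most $\log\mu_0/(2\log\eta)$. This tends to zero as $\eta\downarrow0$. Since $\varepsilon_j$ is bounded, the required average tends to zero. $\square$

*Remark.* Theorem 4 is asymptotic, and the explicit bound of Theorem 2 is local. We do not prove a global $O(\sqrt\kappa\log(1/\epsilon))$ iteration bound for nonlinear problems.

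## References

1. Axelsson, O., Lindskog, G. (1986): On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523
2. Broyden, C.G. (1965): A class of methods for solving nonlinear simultaneous equations. Math. Comp. **19**, 577–593
3. Burke, J.V., Qian, M. (1998): A variable metric proximal point algorithm for monotone operators. SIAM J. Control Optim. **37**, 353–375
4. Burke, J.V., Qian, M. (2000): On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating. Math. Program. **88**, 157–181
5. Byrd, R.H., Nocedal, J. (1989): A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739
6. Driscoll, T.A., Toh, K.-C., Trefethen, L.N. (1998): From potential theory to matrix iterations in six steps. SIAM Rev. **40**, 547–578
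7. Gay, D.M. (1979): Some convergence properties of Broyden's method. SIAM J. Numer. Anal. **16**, 623–630
8. Gerber, R.R., Luk, F.T. (1981): A generalized Broyden's method for solving simultaneous linear equations. SIAM J. Numer. Anal. **18**, 882–890
9. Greenbaum, A. (1989): Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Appl. **113**, 7–63
10. Griewank, A. (1987): The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J. Numer. Anal. **24**, 684–705
11. Güler, O. (1992): New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664
12. Jiang, R., Mokhtari, A. (2024): Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626
13. Jin, Q., Mokhtari, A. (2020): Non-asymptotic superlinear convergence of standard quasi-Newton methods. arXiv:2003.13607
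14. Kelley, C.T., Sachs, E.W. (1991): A new proof of superlinear convergence for Broyden's method in Hilbert space. SIAM J. Optim. **1**, 146–150
15. Kim, D. (2021): Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87
16. Nazareth, L. (1979): A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. SIAM J. Numer. Anal. **16**, 794–800
17. Nemirovsky, A.S. (1992): Information-based complexity of linear operator equations. J. Complexity **8**, 153–175
18. Nevanlinna, O. (1993): Convergence of Iterations for Linear Equations. Birkhäuser, Basel
19. O'Leary, D.P. (1995): Why Broyden's nonsymmetric method terminates on linear equations. SIAM J. Optim. **5**, 231–235
20. Park, J., Ryu, E.K. (2022): Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning
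21. Powell, M.J.D. (1976): Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM–AMS Proceedings **9**, 53–72
22. Powell, M.J.D. (1986): How bad are the BFGS and DFP methods when the objective function is quadratic? Math. Program. **34**, 34–47
23. Rodomanov, A. (2024): Global complexity analysis of BFGS. arXiv:2404.15051
24. Rockafellar, R.T. (1976): Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898
25. Stoer, J. (1979): Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space. Linear Algebra Appl. **28**, 217–222
26. Rodomanov, A., Nesterov, Yu. (2021): New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. **188**, 744–769
27. Xie, Y. (2026): BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599
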